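# On the Optimality of the Virtual-User Scheme for Device-to-Device Private Caching under Uncoded Cache Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Device-to-Device (D2D) private caching, $K$ users with caches of $M$ files serve one another from a library of $N$ files while hiding their demands. Wan, Sun, Ji, Tuninetti and Caire proved that their virtual-user scheme is optimal to within a factor of $18$ under uncoded cache placement and user collusion. This paper gives sharper converse bounds, all under uncoded cache placement.

First, in the same model, the factor is reduced to $2$ for all $(K,N,M)$, and no smaller constant holds for this scheme. The optimal load is found exactly for two users, and for any number of users when $M\le (N+1)/K$ or $M\ge N(1-\frac1{2K})$. Second, without the collusion constraint the factor is at most $5$.

Finally, we consider *regular* schemes, whose queries do not depend on the file contents and fix the composition of the transmitted signals. Within this class, which contains the virtual-user scheme, the factor is at most $(K/(K-1))^2$, and its worst case over $(N,M)$ is $1+\Theta(1/K)$. The scheme is asymptotically optimal in this class whenever $K\to\infty$ or $M-N/K=o(N)$.

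## I. Introduction

Coded caching, introduced by Maddah-Ali and Niesen [2], fills the users' memories so that a single transmission can later serve several requests. Its D2D version [3] has no server in the delivery phase, and every transmission is formed from a user's cache. In both settings the composition of the multicast messages ordinarily reveals who requested what. This paper studies how much load is needed to hide that information in a D2D network whose caches hold uncoded bits.

### A. Brief review of related results

*1) Networks without privacy constraints.* The optimal shared-link load under uncoded placement was found in [4], [5] by averaging acyclic index coding bounds. For D2D networks, [6] treats uncoded placement with one-shot delivery.

*2) Shared-link networks with privacy constraints.* Schemes that hide the real users among virtual ones were analyzed in [7], [8]. Coded placement with privacy keys was proposed in [9]. Further exact results for small and large caches appear in [10], [11]. In these works the transmitter knows the demands.

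*3) Private Information Retrieval (PIR) with a cache.* For a single server, [12] showed that a private answer solves an index coding problem with one receiver per file. Caches containing uncoded fractions of the files were studied in [13].

*4) D2D networks with privacy constraints.* The closest work is [1], which formulated the problem and proposed a virtual-user scheme (Scheme A) and a two-user scheme (Scheme B). Its converse is derived for two users and extended by merging the users into two groups. Table I lists the resulting gaps.

**Table I.** Multiplicative gaps under uncoded cache placement.

| Setting | From [1] | This paper |
|---|---|---|
| Scheme A, colluding users | $18$ | $2$ (best possible constant) |
| Scheme A, no collusion | open for $N>K\ge 3$, $M<2N/K$ | $5$ |
| Scheme A, among regular schemes | $18$ | $\min\{2,(K/(K-1))^2\}$ |
| Scheme B, $K=2$ | $3$ | $1$ |

### B. Contributions

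a) **Results under user collusion.** We derive a converse that separates one user from all the others (Theorem 2). It shows that Scheme A is within a factor of $2$ of optimal (Theorem 3). With a simple scheme for large caches (Theorem 1), it also gives three exact results (Corollary 1).

b) **Results without user collusion.** Reversing the cut gives a factor of $5$ when privacy is required only against individual users (Theorem 4).

c) **Results for regular schemes.** We derive a converse that uses $N$ alternative caches of every user at once (Theorem 5). It shows that the gap of Scheme A within this class vanishes as the network grows, uniformly in $N$ and $M$. The gap also vanishes for fixed $K$ when $M-N/K=o(N)$ (Theorem 6).

The proofs use the acyclic bound of [4], [5] and the alternative caches of [1], [12]. The recursion in Section V-D follows the pattern of the converses in [14], [15]. The additional ingredient is the independence of the users' local randomness. It forces every bit to be stored by some user with probability one, and it limits how the alternative caches of different users can align.

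### C. Paper organization

Section II gives the model and Section III states the results. Sections IV and V treat achievability and converse bounds, and Section VI concludes. The gap computations and one technical lemma are in the Appendices.

### D. Notation convention

We write $[a:b]=\{a,\dots,b\}$, $[n]=[1:n]$ and $(x)_+=\max\{x,0\}$. The symbol $\oplus$ denotes XOR, and $\binom xy=0$ if $x<y$. A set used as a subscript, as in $X_{\mathcal A}$, denotes the corresponding tuple. Terms $o(B)$ refer to $B\to\infty$ with $(K,N)$ fixed.

## II. System Model

We use the model of [1], with $K,N\ge2$ and $N/K\le M\le N$. The library $F=(F_1,\dots,F_N)$ consists of $NB$ independent uniform bits, $B$ per file. For a set $\mathcal S$ of bit positions, $F[\mathcal S]$ denotes the bits in those positions.

*Placement phase.* User $k$ draws local randomness $P_k$. The variables $F,P_1,\dots,P_K$ are independent. The placement is *uncoded*: the cache is $Z_k=F[\mathcal S_k]$, where $\mathcal S_k$ is determined by $P_k$.

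*Delivery phase.* User $k$ demands file $d_k\in[N]$, and every demand vector $\mathbf d$ is possible. Delivery has two steps.

- User $k$ broadcasts a query $\ell_k$, a function of $(P_k,Z_k,d_k)$.
- After hearing $\ell=(\ell_1,\dots,\ell_K)$, it broadcasts $X_k$, a function of $(P_k,Z_k,\ell)$.

With $X=(X_1,\dots,X_K)$, user $k$ must recover $F_{d_k}$ without error from $(P_k,Z_k,d_k,\ell,X)$. The lengths of $P_k$ and $\ell_k$ are $o(B)$.

*Privacy.* A scheme is private against $\mathcal A\subseteq[K]$ if the law of
$$(P_{\mathcal A},Z_{\mathcal A},\ell,X) \tag{1}$$
is the same for any two demand vectors that agree on $\mathcal A$. This is the zero mutual information condition of [1]. Privacy against every single user is always required. Privacy against *colluding users* requires it for every nonempty $\mathcal A$.

Changing one demand at a time shows that the law of $X$ does not depend on $\mathbf d$. A pair $(M,R)$ is achievable if $H(Z_k)\le MB+o(B)$ for all $k$ and $\sum_kH(X_k)\le RB+o(B)$. The optimal load is $R^\star_{\mathrm u}(M)$ under individual privacy and $R^\star_{\mathrm{u,c}}(M)$ under privacy against colluding users.

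*Regular schemes.* We call a scheme *regular* if

- (R1) $\ell_k$ is a function of $(P_k,d_k)$, and
- (R2) $X_k$ is a function of $(F,\ell)$, the same for all demands.

The optimal load of regular schemes is $R^\star_{\mathrm{u,r}}(M)$.

**Remark 1.** Conditions (R1) and (R2) are the usual assumptions on queries and answers in PIR [13], [14]. Schemes A and B satisfy them, and [1] describes the queries as metadata that specify the composition of the signals. The formal model of [1] is wider, since for example a query may depend on cached bits. Theorems 2–4 hold in that wider model. Theorems 5 and 6 concern regular schemes only. $\square$

In a regular scheme, individual privacy forces the law of $\ell_k$ not to depend on $d_k$. Conversely, this property gives privacy against every $\mathcal A$. Indeed, (1) is then a function of $(F,P_{\mathcal A},d_{\mathcal A})$ and the other users' queries, which are independent of $(F,P_{\mathcal A})$ and have a fixed law. Hence
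$$R^\star_{\mathrm u}\le R^\star_{\mathrm{u,c}}\le R^\star_{\mathrm{u,r}},$$
and the first two coincide for $K=2$.

We measure the memory beyond the minimum $N/K$ by
$$m:=\frac{KM-N}{K-1}\in[0,N],\qquad \mu:=\frac mN\in[0,1],$$
and we put $U:=(K-1)N$.

## III. Main Results

### A. Achievable loads

We use two results of [1, Theorems 1 and 3]. Both schemes are uncoded, regular and private against colluding users.

*Scheme A* achieves the lower convex envelope $R_{\mathrm A}$ of the points
$$(M,R)=\Big(\frac{N+j}{K},\,A_j\Big),\qquad A_j:=\frac{\binom U{j+1}-\binom{U-N}{j+1}}{\binom Uj},\qquad j\in[0:U]. \tag{2}$$
At these points $j=(K-1)m=U\mu$.

*Scheme B*, for $K=2$, achieves the pair $(m,R)=(N,0)$ and the pairs
$$(m,R)=\Big(m_t,\frac{N-m_t}{t+1}\Big),\qquad m_t:=\frac{Nt}{N+t-1},\qquad t\in[0:N-1]. \tag{3}$$
For every $K$, let $L(m)$ be the piecewise linear function through the points (3) and $(N,0)$.

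The next scheme is a D2D counterpart of a large-cache point of [7]. It is described in Section IV-B.

**Theorem 1 (Scheme D).** The pair $(M,R)=\big(N(1-\frac1{2K}),\frac1{2K-2}\big)$ is achieved by a regular scheme with uncoded placement.

### B. Results under user collusion

**Theorem 2 (Converse under user collusion).** For all $(K,N,M)$, $R^\star_{\mathrm{u,c}}(M)\ge L(m)$.

Theorem 2 is proved in Section V-C. The next two statements are proved in Appendix A.

**Theorem 3 (Order optimality under user collusion).** For all $(K,N,M)$,
$$R_{\mathrm A}\le 2R^\star_{\mathrm{u,c}},$$
and $2$ cannot be replaced by a smaller constant. Moreover, for $0<m<N$,
$$\frac{R_{\mathrm A}}{R^\star_{\mathrm{u,c}}}\le\frac1m+\frac1{1-\mu}. \tag{4}$$

**Corollary 1 (Exact optimality).**

1. For $K=2$, Scheme B attains $R^\star_{\mathrm u}=R^\star_{\mathrm{u,c}}=L(2M-N)$ for all $N$ and $M$.
2. For $\frac NK\le M\le\frac{N+1}K$, Scheme A attains $R^\star_{\mathrm{u,c}}=N-\frac{(N+1)(KM-N)}{2(K-1)}$.
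3. For $M\ge N(1-\frac1{2K})$, $R^\star_{\mathrm{u,c}}=\frac K{K-1}\big(1-\frac MN\big)$.

Parts 2 and 3 were known for $K=2$ [1, Theorem 5].

### C. Results without user collusion

**Theorem 4 (Order optimality under individual privacy).** For all $(K,N,M)$, $R_{\mathrm A}\le5R^\star_{\mathrm u}$.

The proof is in Appendix B.

### D. Results for regular schemes

Define
$$G(\mu):=\sum_{r=1}^N(1-\mu)^r,\qquad g(j):=\int_0^1\Big(1-\frac u{K-1}\Big)^jdu\quad(j=0,1,\dots).$$
Let $\bar g$ be the linear interpolation of $g$. Both $G$ and $\bar g$ are convex and nonincreasing.

**Theorem 5 (Converse for regular schemes).** For all $(K,N,M)$,
$$R^\star_{\mathrm{u,r}}\ge\Big(\frac{K-1}K\Big)^2G(\mu), \tag{5}$$
$$R^\star_{\mathrm{u,r}}\ge N\,\bar g(U\mu)-m\big(1+\sqrt{N/6}\big). \tag{6}$$

Theorem 5 is proved in Section V-D. Both $G(\mu)$ and $N\bar g(U\mu)$ are upper bounds on $R_{\mathrm A}$ (Lemma 1). This leads to the following result, proved in Appendix D.

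**Theorem 6 (Asymptotic optimality among regular schemes).**

1. For every $K$,
$$1+\frac1{2K-3}\le\sup_{N,\;M<N}\frac{R_{\mathrm A}}{R^\star_{\mathrm{u,r}}}\le\min\Big\{2,\Big(\frac K{K-1}\Big)^2\Big\}.$$
2. $R_{\mathrm A}/R^\star_{\mathrm{u,r}}\to1$ along every sequence of systems with $M<N$ and $\mu/K\to0$.
3. For fixed $K$ and a fixed integer $j\ge0$,
$$\lim_{N\to\infty}\frac1N R^\star_{\mathrm{u,r}}\Big(\frac{N+j}K\Big)=\frac{K-1}{j+1}\Big(1-\Big(\frac{K-2}{K-1}\Big)^{j+1}\Big).$$

For instance, among regular schemes the gap is below $1.24$ for $K=10$ and below $1.06$ for $K=40$, whatever $N$ and $M$ are.

**Remark 2 (Coded placement).** The restriction to uncoded placement is essential. For $K=2$ and $M=(N+1)/2$, the optimal uncoded load is $(N-1)/2$, while the coded Scheme C of [1], based on [9], achieves load $1$. $\square$

## IV. Achievable Schemes

### A. Estimates for Scheme A

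Let $\alpha(m)=1-m/4$ for $0\le m\le2$ and $\alpha(m)=1/m$ for $m\ge2$. This function is convex, with $\alpha(m)\le1$ and $m\alpha(m)\le1$.

**Lemma 1.** $R_{\mathrm A}$ is the linear interpolation of the points (2), and
$$R_{\mathrm A}\le G(\mu)\le(N-m)\alpha(m),\qquad R_{\mathrm A}\le N\bar g(U\mu). \tag{7}$$

*Proof.* By Pascal's rule,
$$A_j=\sum_{r=1}^N\frac{\binom{U-r}j}{\binom Uj}=\sum_{r=1}^N\frac{\binom{U-j}r}{\binom Ur}.$$
The last expression is convex in $j$, which gives the first claim.

If $J$ is binomial with parameters $(U,\mu)$, then $\mathbb E\binom{U-J}r=\binom Ur(1-\mu)^r$. By convexity, $R_{\mathrm A}\le\mathbb EA_J=G(\mu)$.

For $m>0$, we have $G(\mu)=(N-m)\big(1-(1-\mu)^N\big)/m\le(N-m)/m$. For $m\le2$, Bernoulli's inequality gives $(1-m/N)^N\ge(1-m/2)^2$, so $G(\mu)\le(N-m)(1-m/4)$.

Finally, $A_j\le\sum_{r=1}^N(1-r/U)^j\le Ng(j)$, and interpolation gives the last bound. $\blacksquare$

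### B. Proof of Theorem 1: Description of Scheme D

*File partitioning.* Split $F_n$ into $2K(K-1)$ equal subfiles $F_n^{j,k,a}$, where $j,k\in[K]$, $j\ne k$ and $a\in\{0,1\}$.

*Placement phase.* User $k$ draws $P_k=(P_{k,1},\dots,P_{k,N})$ uniformly from $\{0,1\}^N$. It stores all subfiles whose second superscript is not $k$. It also stores $F_n^{j,k,P_{k,n}}$ for all $n$ and all $j\ne k$. It misses $K-1$ subfiles of each file, so $M=N(1-\frac1{2K})$.

*Delivery phase.* The query $\ell_k$ is $P_k$ with entry $d_k$ flipped. User $j$ sends
$$X_j=\bigoplus_{k\ne j}\ \bigoplus_{n\in[N]}F_n^{j,k,\ell_{k,n}}.$$

*Decodability.* User $k\ne j$ has every term of $X_j$ except $F_{d_k}^{j,k,\ell_{k,d_k}}$. This is its only missing subfile of $F_{d_k}$ with first superscript $j$.

*Privacy.* The scheme is regular, and $\ell_k$ is uniform for every $d_k$.

*Performance.* There are $K$ signals of one subfile each, so $R=\frac1{2K-2}$. $\blacksquare$

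## V. New Converse Bounds

### A. Example of converse

Let $(K,N,M)=(3,2,1)$, where Scheme A has load $5/4$. We will show that every bit has an *owner*, who stores it with probability one. For illustration, suppose that each user owns a third of each file and stores every other bit with probability $1/4$.

Users 1 and 2 together know all bits not owned by user 3. These bits number $2B/3$ per file. By privacy, the view of users 1 and 2 is consistent with two caches of user 3, one that decodes $F_1$ and one that decodes $F_2$.

Among these bits, the first cache misses a fraction $3/4$ of $F_1$ on average. The two caches together miss at least $1/2$ of $F_2$. Decoding the files in turn gives
$$H(X_1)+H(X_2)\ge\tfrac23\big(\tfrac34+\tfrac12\big)B-o(B).$$
Summing over the three choices of the isolated user gives $R\ge5/4$. The general proof below needs no symmetry.

### B. Owners, acyclic sets and cuts

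**Lemma 2.** Every bit position $b$ has an owner $o(b)\in[K]$ with $\Pr\{b\in\mathcal S_{o(b)}\}=1$.

*Proof.* Suppose not. By independence, some value of $(P_1,\dots,P_K)$ with positive probability leaves $b$ outside all caches. Given that value, all caches, queries and signals are functions of the other bits. The file containing $b$ then cannot be decoded. $\blacksquare$

Fix one owner for each bit, and put
$$p_{k,b}:=\Pr\{b\in\mathcal S_k\},\qquad p_b:=\frac1{K-1}\sum_{k\ne o(b)}p_{k,b}.$$
Since $\mathbb E|\mathcal S_k|=H(Z_k|P_k)\le MB+o(B)$, we have
$$\sum_bp_b\le mB+o(B). \tag{8}$$

The next lemma is the acyclic bound of [4], [5], stated for side information sets that are random and may depend on the bits.

**Lemma 3.** Let $\Omega$ be the disjoint union of sets of positions $\Omega_1,\dots,\Omega_n$, and let $W=F[\Omega]$. Suppose that a random variable $Y$ and random sets $\mathcal T_1,\dots,\mathcal T_n\subseteq\Omega$ satisfy
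$$H(\mathcal T_i)=o(B),\qquad H\big(F[\Omega_i]\,\big|\,Y,\mathcal T_i,F[\mathcal T_i]\big)=o(B),\qquad i\in[n].$$
With $J_b:=|\{j:b\in\mathcal T_j\}|$, we have
$$I(W;Y)\ge\sum_{i=1}^n\sum_{b\in\Omega_i}\mathbb E\,\frac{\mathbb 1\{b\notin\mathcal T_i\}}{1+J_b}-o(B).$$

*Proof.* Fix an ordering of $[n]$. Let $\mathcal Q$ contain a position $b\in\Omega_i$ exactly when $b\notin\mathcal T_j$ for $j=i$ and for all $j$ before $i$.

Every position of $\mathcal T_i$ lies either outside $\mathcal Q$ or in some $\Omega_j$ with $j$ before $i$. The chain rule, applied in the chosen order, therefore gives
$$H\big(W\,\big|\,Y,\mathcal T_1,\dots,\mathcal T_n,F[\Omega\setminus\mathcal Q]\big)=o(B).$$
Hence $H(W|Y)\le\mathbb E|\Omega\setminus\mathcal Q|+o(B)$, that is, $I(W;Y)\ge\mathbb E|\mathcal Q|-o(B)$.

Now average over all orderings. A position $b\in\Omega_i\setminus\mathcal T_i$ lies in $\mathcal Q$ for a fraction $1/(1+J_b)$ of them. $\blacksquare$

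**Lemma 4.** Partition $[K]$ into nonempty sets $\mathcal A$ and $\mathcal B$, and assume privacy against $\mathcal A$. Let $n=\lceil N/|\mathcal B|\rceil$ and $q_b=\Pr\{b\in\bigcup_{k\in\mathcal B}\mathcal S_k\}$. Then, for every integer $s\ge1$,
$$\sum_{k\in\mathcal A}H(X_k)\ge\sum_{b:\,o(b)\in\mathcal A}\frac{2s(1-q_b)-(n-1)q_b}{s(s+1)}-o(B). \tag{9}$$
The inequality also holds with the summand replaced by $(1-q_b)/n$.

*Proof.* Let $\Omega=\{b:o(b)\in\mathcal A\}$. Split the files into $n$ groups of at most $|\mathcal B|$ files, and let $\Omega_i$ be the part of $\Omega$ in group $i$. Fix the demands of $\mathcal A$, and let $\mathbf d^i$ be a demand vector in which $\mathcal B$ requests every file of group $i$. Define
$$\mathcal C=\bigcup_{k\in\mathcal A}\mathcal S_k\supseteq\Omega,\qquad \mathcal T=\Omega\cap\bigcup_{k\in\mathcal B}\mathcal S_k,\qquad Y=\big(P_{\mathcal A},F[\mathcal C\setminus\Omega],X_{\mathcal A}\big).$$
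With $W=F[\Omega]$, the pair $(W,Y)$ is a function of (1). It therefore has the same law under all $\mathbf d^i$.

Write $P=(P_1,\dots,P_K)$. The caches of $\mathcal B$, together with $(P,\ell)$, determine $X_{\mathcal B}$. So under $\mathbf d^i$, the bits $F[\Omega_i]$ are a function of $(Y,F[\mathcal T],P,\ell,F[\mathcal C^c])$. Given $(P,\ell)$, the triple $(F[\Omega_i],Y,F[\mathcal T])$ is a function of $F[\mathcal C]$. Thus
$$\begin{aligned}
H\big(F[\Omega_i]\,\big|\,Y,\mathcal T,F[\mathcal T]\big)
&\le H(P,\ell)+I\big(F[\Omega_i];F[\mathcal C^c]\,\big|\,Y,F[\mathcal T],P,\ell\big)\\
&\le H(P,\ell)+I\big(F[\mathcal C];F[\mathcal C^c]\,\big|\,P,\ell\big)\\
&\le H(P,\ell)+H(\ell)=o(B).
\end{aligned}$$
The last line uses $I(F[\mathcal C];F[\mathcal C^c]\,|\,P)=0$.

Next, draw $(W,Y)$ from its common law. For each $i$, draw $\mathcal T_i$ from the conditional law of $\mathcal T$ given $(W,Y)$ under $\mathbf d^i$. Each $\mathcal T_i$ has the law of $\mathcal T$, so $H(\mathcal T_i)=o(B)$ and $\Pr\{b\in\mathcal T_i\}=q_b$ for $b\in\Omega$. Hence Lemma 3 applies. Since $(P_{\mathcal A},F[\mathcal C\setminus\Omega])$ is independent of $W$, we also have $I(W;Y)\le\sum_{k\in\mathcal A}H(X_k)$.

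For real $J\ge0$,
$$\frac1{1+J}-\frac{2s-J}{s(s+1)}=\frac{(J-s)(J-s+1)}{s(s+1)(1+J)}, \tag{10}$$
which is nonnegative when $J$ is an integer. Therefore
$$\frac{\mathbb 1\{b\notin\mathcal T_i\}}{1+J_b}\ge\frac{2s\,\mathbb 1\{b\notin\mathcal T_i\}-\sum_{j\ne i}\mathbb 1\{b\in\mathcal T_j\}}{s(s+1)}.$$
Taking expectations proves (9). The last claim follows because $1+J_b\le n$ when $b\notin\mathcal T_i$. $\blacksquare$

### C. Proof of Theorem 2

Apply Lemma 4 with $\mathcal B=\{k\}$, so that $n=N$ and $q_b=p_{k,b}$, and sum over $k$. Each signal and each bit is counted $K-1$ times. By (8),
$$R\ge\frac{2s(N-m)-(N-1)m}{s(s+1)}\quad(s\ge1),\qquad R\ge1-\mu. \tag{11}$$
Since $(N-1)m_t=t(N-m_t)$, the line with index $s\in[N-1]$ passes through the points (3) with $t=s-1$ and $t=s$. The line $1-\mu$ passes through the last point of (3), which is $(N/2,1/2)$, and through $(N,0)$. Hence $R\ge L(m)$. $\blacksquare$

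### D. Proof of Theorem 5

*Alternative caches.* Consider a regular scheme. Independently for each $k$, and independently of $F$, proceed as follows.

- Draw $\ell_k$ from its law, which does not depend on $d_k$.
- For each $i\in[N]$, draw $P_k^i$ from the conditional law of $P_k$ given that the query for demand $i$ equals $\ell_k$.

Let $\mathcal S_k^i$ and $Z_k^i=F[\mathcal S_k^i]$ describe the cache associated with $P_k^i$. Let $\Lambda$ collect $\ell$ and all the $P_k^i$. Define $X$ from $(F,\ell)$ by (R2).

For every $\mathbf d$, the tuple $(F,\ell,X,P_1^{d_1},\dots,P_K^{d_K})$ has the law of the actual system under $\mathbf d$. Therefore, given $\Lambda$, for all $k$ and $i$ the cache $Z_k^i$ determines $X_k$, and the pair $(Z_k^i,X)$ determines $F_i$.

*A recursion.* Let $\Gamma$ be any collection of random variables containing $\Lambda$. Since $\sum_kH(X_k|\Gamma)\ge H(X|\Gamma)$, for every $i$ we have
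$$\begin{aligned}
(K-1)H(X|\Gamma)&\ge\sum_{k=1}^KH(X|\Gamma,X_k)\ge\sum_{k=1}^KH(X|\Gamma,Z_k^i)\\
&=\sum_{k=1}^K\Big(H(F_i|\Gamma,Z_k^i)+H(X|\Gamma,Z_k^i,F_i)\Big).
\end{aligned}$$
Start from $\Gamma=\Lambda$ and iterate along an ordering $(i_1,\dots,i_N)$ of the files. This gives
$$H(X)\ge\sum_{s=1}^N\frac1{(K-1)^s}\sum_{k_1,\dots,k_s\in[K]}H\big(F_{i_s}\,\big|\,\Lambda,Z_{k_1}^{i_1},\dots,Z_{k_s}^{i_s},F_{i_1},\dots,F_{i_{s-1}}\big). \tag{12}$$
As $\Lambda$ is independent of $F$, each entropy on the right is the expected number of bits of $F_{i_s}$ outside the listed caches.

For a fixed position $b$, put
$$\xi_{k,i}=\mathbb 1\{b\in\mathcal S_k^i\},\qquad c_i=\sum_{k\ne o(b)}\xi_{k,i},\qquad x_i=\frac{c_i}{K-1}.$$
The rows $(\xi_{k,1},\dots,\xi_{k,N})$ are independent across $k$, and $\mathbb E\xi_{k,i}=p_{k,b}$ for all $i$. The owner's row consists of ones, so
$$\frac1{K-1}\sum_{k\in[K]}(1-\xi_{k,i})=1-x_i.$$
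A position $b$ of file $i_s$ thus contributes $\mathbb E\prod_{r\le s}(1-x_{i_r})$ to (12).

Order the files by independent uniform times in $[0,1]$ and average. If $b$ belongs to file $n$ and that file has time $u$, each other file precedes it independently with probability $u$. We obtain
$$H(X)\ge\sum_bV_b,\qquad V_b:=\mathbb E\Big[(1-x_n)\int_0^1\prod_{i\ne n}(1-ux_i)\,du\Big]. \tag{13}$$
We now estimate $V_b$ in two ways, writing $p=p_b$ and $p_k=p_{k,b}$.

*First approach.* We need the following lemma, proved in Appendix C.

**Lemma 5.** Let $c$ be a sum of $K-1$ independent Bernoulli variables with $\mathbb Ec=(K-1)\rho$. For $0\le w<1$,
$$\mathbb E\ln(1-wc/K)\ge\ln(1-w\rho).$$

Let $\gamma=K/(K-1)$ and assume $p<1$. We have
$$V_b=\sum_{k\ne o(b)}\frac{1-p_k}{K-1}\int_0^1\mathbb E\Big[\prod_{i\ne n}(1-ux_i)\,\Big|\,\xi_{k,n}=0\Big]du,$$
where terms with $p_k=1$ are omitted.

Condition on $\xi_{k,n}=0$. The entries of a column $i\ne n$ remain independent. Only the mean of $\xi_{k,i}$ changes, and it is at most $\min\{1,p_k/(1-p_k)\}\le2p_k$. So the conditional mean of $x_i$ is at most $p+p_k/(K-1)$.

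For $u\le\gamma^{-2}$, put $w=\gamma u<1$, so that $ux_i=wc_i/K$. Jensen's inequality for the exponential function and Lemma 5 give
$$\mathbb E\Big[\prod_{i\ne n}(1-ux_i)\,\Big|\,\xi_{k,n}=0\Big]\ge\Big(1-\gamma u\Big(p+\frac{p_k}{K-1}\Big)\Big)_+^{N-1}.$$
The weights $\frac{1-p_k}{(K-1)(1-p)}$, $k\ne o(b)$, sum to one. Under these weights the mean of $p_k$ is at most $p$, by concavity of $y(1-y)$. Since $(1-y)_+^{N-1}$ is convex and nonincreasing,
$$V_b\ge(1-p)\int_0^{\gamma^{-2}}(1-\gamma^2up)^{N-1}du=\frac{G(p)}{\gamma^2N}.$$
This bound is trivial for $p=1$. Summing over the $NB$ positions, and using (8) and the convexity of $G$, proves (5).

*Second approach.* Let $j=\sum_{i\ne n}c_i$. For $y\in[0,1]$ and integer $c\ge0$,
$$0\le(1-y)^c-(1-cy)\le\binom c2y^2.$$
Apply this with $y=u/(K-1)$ and $c=c_i$. All factors $1-ux_i$ and $(1-y)^{c_i}$ lie in $[0,1]$, so the difference of their products is at most the sum of their differences. Hence
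$$\int_0^1\prod_{i\ne n}(1-ux_i)\,du\ge g(j)-\Theta,\qquad\Theta:=\min\Big\{1,\frac{\sum_{i\ne n}\binom{c_i}2}{3(K-1)^2}\Big\}.$$
Independence across users gives $\mathbb E\binom{c_i}2\le(K-1)^2p^2/2$. Therefore
$$\mathbb E\Theta\le\min\{1,Np^2/6\}\le p\sqrt{N/6}.$$
The factor $1-x_n$ in (13) costs at most $\mathbb Ex_n=p$. Also $\mathbb Eg(j)\ge\bar g(Up)$, because $j$ is an integer with $\mathbb Ej\le Up$. Thus
$$V_b\ge\bar g(Up)-p\big(1+\sqrt{N/6}\big).$$
Summing over $b$, and using (8) and the convexity of $\bar g$, proves (6). $\blacksquare$

## VI. Conclusions

Under uncoded cache placement, the virtual-user scheme of [1] is optimal to within a factor of $2$ against colluding users and $5$ against individual users. Among regular schemes its worst-case gap is $1+\Theta(1/K)$. The exact tradeoff for $K\ge3$ at intermediate memory sizes remains open. We also do not know whether Theorem 6 holds without regularity, or whether the constant in Theorem 4 can be lowered to $2$.

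## Appendix A: Proofs of Theorem 3 and Corollary 1

*The factor $2$.* The function $R_{\mathrm A}$ is convex and $L$ is linear between its corner points, so it suffices to compare them there. They agree at $m=0$ and at $m=N$. For $t\in[N-1]$, Lemma 1 gives $R_{\mathrm A}\le(N-m_t)/m_t$ at $m=m_t$. Hence
$$\frac{R_{\mathrm A}}{L(m_t)}\le\frac{t+1}{m_t}=2-\frac{(t-1)(N-t-1)}{Nt}\le2.$$

*Inequality (4).* Let $\tau=(N-1)m/(N-m)$. If $\tau\le N-1$, choose $s\in[N-1]$ with $s-1\le\tau\le s$. The first bound in (11) equals $(N-m)(2s-\tau)/(s(s+1))$, and (10) is nonpositive at $J=\tau$. If $\tau>N-1$, use the second bound in (11). In both cases,
$$R^\star_{\mathrm{u,c}}\ge\frac{N-m}{1+\tau}. \tag{14}$$
With $R_{\mathrm A}\le(N-m)/m$, the ratio is at most $(1+\tau)/m\le1/m+1/(1-\mu)$.

*Corollary 1.*

1. This follows from Theorem 2 and (3).
2. We have $A_0=N$ and $A_1=N-\frac{N+1}{2(K-1)}$. So $R_{\mathrm A}=N-(N+1)m/2$ for $m\le1/(K-1)$, which is (11) with $s=1$.
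3. Note that $1-\mu=\frac K{K-1}(1-\frac MN)$. Memory sharing between Scheme D and $(M,R)=(N,0)$ meets the second bound in (11).

*Sharpness.* Let $N$ be even and $M=N(1-\frac1{2K})$, which is the point $j=U-N/2$ of (2). Then
$$R_{\mathrm A}=\frac{U-j}{j+1}=\frac N{(2K-3)N+2},\qquad R^\star_{\mathrm{u,c}}=R^\star_{\mathrm{u,r}}=\frac1{2K-2}.$$
As $N\to\infty$, the ratio tends to
$$\frac{2K-2}{2K-3}=1+\frac1{2K-3}, \tag{15}$$
which equals $2$ for $K=2$. $\blacksquare$

## Appendix B: Proof of Theorem 4

### A. Regime $(K-1)m\le N/2$

Apply Lemma 4 with $\mathcal A=\{k\}$, which requires only individual privacy. Here $q_b\le(K-1)p_b$ and $n-1\le(N-1)/(K-1)$. Summing over $k$ and using (8), for every integer $s\ge1$,
$$R^\star_{\mathrm u}\ge\frac{2s\big(N-(K-1)m\big)-(N-1)m}{s(s+1)}\ge N\,\frac{s-m}{s(s+1)}.$$
Choose $s$ with $(s-1)/2\le m\le s/2$. At both ends of this interval, the linear function $\frac{s-m}{s(s+1)}$ equals $1/(4m+2)$.

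We have $\alpha(m)\le5/(4m+2)$ for $m\in\{0,\frac12,1,\frac32\}$ by direct evaluation, and for $m\ge2$ because $4m+2\le5m$. By convexity, $\alpha(m)\le5\frac{s-m}{s(s+1)}$ throughout the interval. Lemma 1 then gives $R_{\mathrm A}\le N\alpha(m)\le5R^\star_{\mathrm u}$.

### B. Regime $(K-1)m\ge N/2$

We first recover a consequence of the non-private bound of [4], [5] in the present model. Let $n=\min\{N,K\}$, and let $n$ distinct users demand $n$ distinct files. Apply Lemma 3 with the $\Omega_i$ equal to these files, the $\mathcal T_i$ equal to the corresponding cache sets restricted to $\Omega$, and $Y=(X,F[\Omega^c])$. Its hypotheses hold because $H(P,\ell)=o(B)$. Moreover, $I(W;Y)\le H(X)$.

Average over all choices of users, files and assignments. This gives
$$\frac{H(X)}B\ge\mathbb E\,\frac{n-J}{1+J}-o(1),$$
where $J$ counts the users in a uniform $n$-subset that store a uniformly chosen bit. Since $\mathbb EJ\le nM/N+o(1)$, convexity gives
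$$R^\star_{\mathrm u}\ge\frac{N-M}{M+\max\{1,N/K\}}.$$

Put $a=(K-1)/K\ge1/2$. Then $N-M=a(N-m)$. In this regime $N/K\le2am$, so $M=N/K+am\le3am$. Therefore
$$R^\star_{\mathrm u}\ge\frac{N-m}{\max\{3m+2,\,5m\}}.$$
By Lemma 1, and because $\alpha(m)\le1$ and $m\alpha(m)\le1$, we get $R_{\mathrm A}\le5R^\star_{\mathrm u}$. $\blacksquare$

## Appendix C: Proof of Lemma 5

If $\rho=1$, then $c=K-1$ and the claim is clear. Let $\rho<1$, and let $\rho_1,\dots,\rho_{K-1}$ be the means of the Bernoulli variables. The arithmetic–geometric mean inequality gives
$$\mathbb E\frac1{K-c}=\int_0^1\prod_k\big(\rho_k+(1-\rho_k)t\big)\,dt\le\int_0^1\big(\rho+(1-\rho)t\big)^{K-1}dt\le\frac1{K(1-\rho)}.$$
Equivalently, $\mathbb E\frac{c-K\rho}{K-c}\le0$.

The function $\varphi(y)=(K-y)/(K-wy)$ is positive and nonincreasing on $[0,K)$. So $(c-K\rho)\varphi(c)\le(c-K\rho)\varphi(K\rho)$. Dividing by $K-c>0$ and taking expectations gives $\mathbb E\frac{c-K\rho}{K-wc}\le0$.

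Finally, by $\ln z\le z-1$,
$$\mathbb E\ln\frac{1-w\rho}{1-wc/K}\le w\,\mathbb E\frac{c-K\rho}{K-wc}\le0.\qquad\blacksquare$$

## Appendix D: Proof of Theorem 6

*Part 1.* The upper bound follows from (5), (7) and Theorem 3. The lower bound is (15).

*Part 2.* Every subsequence has a further subsequence of one of the following three kinds. It suffices to show that the ratio tends to $1$ in each.

- If $K\to\infty$, apply Part 1.
- If $\mu\to0$ and $m\to\infty$, apply (4) together with $R^\star_{\mathrm{u,r}}\ge R^\star_{\mathrm{u,c}}$.
- If $\mu\to0$ and $m$ is bounded, then $R^\star_{\mathrm{u,r}}/N$ is bounded away from zero by (14). By (6) and (7),
$$0\le\frac{R_{\mathrm A}-R^\star_{\mathrm{u,r}}}N\le\mu+\sqrt{m\mu/6}\to0.$$

*Part 3.* Here $U\mu=j$ and $m=j/(K-1)$ are fixed. By (6) and (7), $R^\star_{\mathrm{u,r}}/N\to g(j)$. Evaluating the integral that defines $g(j)$ gives the stated formula. $\blacksquare$
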